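# Optimal mixing conditions for Laplace's method and BIC in least absolute value regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much serial dependence Laplace's method and the BIC can bear in least absolute value regression. The covariates are fixed in number, i.i.d., square integrable and independent of the noise. The noise is stationary and integrable, with a continuous positive density near its median. Laplace's formula holds in probability for all such noises with strong mixing coefficients $O(a_k)$ if $ka_k\to0$, and the BIC is consistent for all of them if $ka_k=o(\log^2k)$. For every bounded design with an irrelevant covariate, both conditions are necessary, even for noises with Laplace marginals and independent signs. We also obtain exact conditions for three other forms of the formula and for other penalties. Just beyond the second threshold, an explicit noise makes the BIC select all the covariates with probability tending to one, although the least squares BIC remains consistent.

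**Keywords:** Laplace's method; BIC; Least absolute value regression; Strong mixing; Counterexamples

## 1 Introduction

Consider a sample from the linear model $Y_i=X_i'\theta^*+\varepsilon_i$, with an intercept and $p$ covariates, and the problem of deciding which covariates to keep. Schwarz's criterion [17] comes from approximating the posterior probability of each model by Laplace's method. If the working likelihood is that of a Laplace white noise with parameter $\lambda>0$, the integral to be approximated involves the non-differentiable contrast $L_n(\theta)=\sum_{i=1}^n|Y_i-X_i'\theta|$. Let $d=p+1$ and $\Gamma=E[X_1X_1']$, and let $f$ be the density of the noise. The error $R_n$ of Laplace's formula is defined by

$$\int_{\mathbb R^d}e^{-\lambda L_n(\theta)}\,d\theta=e^{-\lambda\min L_n}\Big(\frac{\pi}{\lambda f(0)\,n}\Big)^{d/2}\det(\Gamma)^{-1/2}\,e^{R_n}.\tag{1.1}$$

Bardet [1] obtained $R_n=O_P(1)$, and hence the usual penalty $\log n$. He assumed an i.i.d. design, independent of a symmetric noise that either has summable strong mixing coefficients or is a short memory linear process. Other Laplace formulas for non-smooth contrasts, such as those of [3], [16] and recently [11], start from a local quadratic expansion with a tight normalized score. Expansions of this kind under weak dependence can be found in [13] and [19]. For the consistency of the least absolute value BIC with independent observations, see [10] and [9].

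The aim of this paper is to find exactly how far the mixing assumption can be weakened. Let $(a_k)$ decrease to zero. The table gives the condition under which each property holds for all noises whose strong mixing coefficients are $O(a_k)$.

| Property | Condition |
|---|---|
| $R_n\to0$ almost surely | $\sum_ka_k<\infty$ |
| $R_n\to0$ in probability | $ka_k\to0$ |
| $R_n=O_P(1)$ | $ka_k=O(1)$ |
| $R_n=o_P(\log n)$ | $a_k=O(k^{-\beta})$ for all $\beta<1$ |
| The BIC is consistent | $ka_k=o(\log^2k)$ |

The conditions are sufficient under the assumptions of Section 2.1, with a design moment of order greater than two for the first line. They are necessary for every bounded design, provided for the last line that some covariate is irrelevant. To our knowledge, neither the necessity nor the sufficiency for non-summable coefficients was known.

The thresholds are caused by the lack of smoothness. The least squares BIC is consistent here for every ergodic noise of finite variance, because its curvature does not depend on the noise. The curvature of $L_n$ is produced by the roughly $\sqrt n$ errors closest to the median, and a mixing rate of order $1/k$ allows these errors to arrive in a single run. Our counterexamples exploit only this effect. Their marginal law is exactly Laplace and their signs are i.i.d., so the score at $\theta^*$ has the same law as for a white noise.

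For the positive results we cannot rely on a central limit theorem for the score, which may fail without summability (see [6] and [2]). We expand $L_n$ around the sample median instead, and count the errors in all short intervals simultaneously.

Section 2 deals with Laplace's formula and Section 3 with model selection. Section 4 contains the proofs.

## 2 Laplace's formula under strong mixing

### 2.1 Notation and assumptions

Throughout, $p\ge0$ and $\lambda>0$ are fixed. The vectors $X_i=(1,X_i^{(1)},\dots,X_i^{(p)})'$ are i.i.d., square integrable and independent of the noise, and $\Gamma$ is positive definite. We write $Z_n=O_P(1)$ if $\lim_{K\to\infty}\limsup_nP(|Z_n|>K)=0$.

A model is a set $m\subset\bar m=\{1,\dots,p\}$. Its parameter space $\Theta_m$ consists of the vectors $(\theta_0,\dots,\theta_p)'$ with $\theta_j=0$ for $j\in\bar m\setminus m$, so the intercept is always present. We put $\hat L_m=\min_{\Theta_m}L_n$ and $m^*=\{j\ge1:\theta_j^*\ne0\}$.

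**Class EN** (ergodic noises). *The sequence $(\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, $E|\varepsilon_0|<\infty$, and the law $F$ of $\varepsilon_0$ has median $0$ and a continuous density $f$ near $0$, with $f(0)>0$.*

Put $\alpha_0=1$ and, for $k\ge1$,

$$\alpha_k=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(\varepsilon_i,i\le0),\ B\in\sigma(\varepsilon_i,i\ge k)\big\}.$$

A *rate* is a positive nonincreasing sequence $a=(a_k)_{k\ge1}$ that tends to zero. No regularity is required of it.

**Class MN$(a)$** (mixing noises). *The noise belongs to EN and $\alpha_k=O(a_k)$.*

**Class LSN** (Laplace noises with independent signs). *The noise belongs to EN and $\varepsilon_i=s_iV_i$, where each $V_i$ is standard exponential and the $s_i$ are i.i.d. uniform signs independent of $(V_i)$.*

A noise of Class LSN is a martingale difference sequence with standard Laplace marginals.

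### 2.2 From counts in short intervals to Laplace's formula

Let $N_n(I)=\#\{1\le i\le n:\varepsilon_i\in I\}$. For $x>0$ define

$$\bar\alpha(x)=\Big(\frac1{\lceil x\rceil}\sum_{0\le k<x}\sqrt{\alpha_k}\Big)^2,\qquad\text{so that}\qquad\bar\alpha(x)\le\frac4x\max_{0\le k<x}(k+1)\alpha_k.\tag{2.1}$$

**Lemma 1.** *Let $(\varepsilon_i)$ be strictly stationary, let $h,\eta\in(0,1]$, and let $(I_j)$ be finitely many disjoint Borel sets with $F(I_j)\le h$. Then*

$$P\Big(\max_{t\le n}\max_j|N_t(I_j)-tF(I_j)|>\eta nh\Big)\le C_\eta\Big(h+\frac{\bar\alpha(nh)}h\Big),$$

*where $C_\eta$ depends only on $\eta$.*

The bound does not depend on the number of sets, not even through a logarithm, and this is what makes the thresholds exact. Related bounds use conditional densities [18], or absolute regularity and entropy [4].

For a noise in EN, fix $r\in(0,1]$ such that $f$ is continuous and $f(0)/2\le f\le2f(0)$ on $[-3r,3r]$. Let $U_n(h,\eta)$ be the property

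$$|N_n(I)-nF(I)|\le n(\eta|I|+h)\quad\text{for every interval }I\subset[-2r,2r].$$

Lemma 1 implies (see Section 4.1) that for $0<h\le r$ and $0<\eta\le1$,

$$P\big(U_t(h,\eta)\text{ fails for some }t\in[n,2n]\big)\le C\Big(h+\frac{\bar\alpha(nh)}h\Big),\tag{2.2}$$

where $C$ depends only on $\eta$ and $f(0)$. In the next lemma only the design is random.

**Lemma 2.** *For each $n$ in an infinite set, let $\varepsilon_1,\dots,\varepsilon_n$ be given numbers, possibly depending on $n$, with a median $\mu_n\to0$. Assume that they satisfy $U_n(H_n/\sqrt n,\eta_n)$.*

1. *If $1\le H_n=o(\sqrt n)$ and $\eta_n\le f(0)/4$, then*
$$|R_n|\le d\log H_n+O_P(1)\qquad\text{and}\qquad\sum_{i=1}^n|\varepsilon_i-\mu_n|-\min L_n=O_P(H_n).$$
2. *If $H_n\to0$ and $\eta_n\to0$, then $R_n\to0$ in probability.*
3. *If, in addition to the hypotheses of 2, $E|X_1|^s<\infty$ for some $s>2$, then $R_n\to0$ almost surely.*

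### 2.3 Laplace noises whose small values come in runs

Take measurable functions $\rho:(0,\infty)\to[0,1]$ and $T:(0,\infty)\to\{1,2,\dots\}$. At each time $t\in\mathbb Z$, two Poisson processes of *marks* $v>0$ are born, and all these processes are independent.

- *Short marks* have intensity $\rho(v)\,dv$ and cover only the time $t$.
- *Long marks* have intensity $(1-\rho(v))\,dv/T(v)$ and cover the times $t,\dots,t+T(v)-1$.

Let $V_i$ be the smallest mark covering $i$, and let $\varepsilon_i=s_iV_i$ with i.i.d. uniform signs independent of the marks. We call this stationary sequence the $(\rho,T)$-noise. The marks covering $i$ form a Poisson process of intensity one, so $V_i$ is standard exponential. Put $\Lambda(v)=\int_0^v\rho$ and $\gamma=1/(2d+5)$.

**Lemma 3.** *For $k\ge1$, the $(\rho,T)$-noise satisfies*

$$\alpha_k\le\operatorname{Leb}\{v:T(v)>k\}.\tag{2.3}$$

*Suppose that the design is bounded and fix $K\ge1$. For $n$ in an infinite set, let $H_n\ge1$ and $h_n=H_n/\sqrt n$, and put*

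$$\delta_n=\sup_{0\le y\le K}|\sqrt n\,\Lambda(h_ny)-y|,\qquad\omega_n=\int_0^{Kh_n}\Big(1+\frac n{T(v)}\Big)dv.$$

*If $\delta_n\to0$, there are random variables $\Delta_n=O_P(\delta_n+n^{-\gamma})$ such that, with probability at least $1-\omega_n-C_0/K-o(1)$,*

$$R_n\ge\tfrac d2\log H_n-2\lambda H_n\Delta_n-C_0,\tag{2.4}$$

$$\big|2(\hat L_m-\hat L_{\bar m})/H_n-\chi_{n,m}\big|\le4\Delta_n\quad\text{for all }m\supset m^*.\tag{2.5}$$

*Here $\chi_{n,m}$ converges in law to $\chi^2(p-|m|)$, and $C_0$ depends only on $\lambda$ and the law of $X_1$.*

In other words, as long as no small long mark has appeared, the sample looks like a white noise whose density near zero has been divided by $H_n$.

The construction is a max-infinitely divisible process up to a change of sign, and bounds like (2.3) for such processes are proved in [5]. Processes that stick near a point were used in [6] to show the optimality of a central limit theorem. The expansion behind (2.5) is of the kind obtained in [8] for independent errors with a vanishing density.

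### 2.4 The optimal mixing rates

**Proposition 1.** *Let $a$ be a rate and let the noise belong to MN$(a)$.*

1. *If $\sum_ka_k<\infty$ and $E|X_1|^s<\infty$ for some $s>2$, then $R_n\to0$ almost surely.*
2. *If $ka_k\to0$, then $R_n\to0$ in probability.*
3. *If $ka_k=O(1)$, then $R_n=O_P(1)$.*
4. *If $a_k=O(k^{-\beta})$ for every $\beta<1$, then $R_n=o_P(\log n)$.*

*Conversely, fix any bounded design. If $a$ violates one of these four conditions, then the corresponding conclusion fails for some noise in MN$(a)\cap$ LSN.*

**Remark 1.** In the strong mixing case of [1], the random factor in Laplace's formula therefore tends to one. The preprint version of [1] identifies this factor with a variable that has a nondegenerate limit. That variable is cancelled by a term missing from Lemma 1 of that paper, where the law of large numbers is applied uniformly in the integration variable. We use no result of [1].

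## 3 Consistency of the BIC

With the scale parameter estimated by maximum likelihood, a penalty $\kappa_n>0$ per parameter gives the first selector below. The BIC is the case $\kappa_n=\log n$. The second selector is the exact Bayesian rule for fixed $\lambda$ and flat priors:

$$\hat m_\kappa\in\operatorname*{argmin}_m\big\{2n\log\hat L_m+|m|\kappa_n\big\},\qquad\hat m_B\in\operatorname*{argmax}_m\int_{\Theta_m}e^{-\lambda L_n(\theta)}\,d\theta.$$

A selector is consistent if it equals $m^*$ with probability tending to one.

**Proposition 2.** *Assume that $\kappa_n\to\infty$ and $\kappa_n/\sqrt n\to0$, both monotonically for large $n$. Let $a$ be a rate and consider the condition*

$$a_{\lceil\sqrt n\,\kappa_n\rceil}=o(\kappa_n/\sqrt n).\tag{3.1}$$

1. *If (3.1) holds, then $\hat m_\kappa$ is consistent for every noise in MN$(a)$.*
2. *If (3.1) fails and the design is bounded, then for each $\delta>0$ there is a noise in MN$(a)\cap$ LSN such that $\limsup_nP(\hat m_\kappa=\bar m)\ge1-\delta$.*

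*Both statements also hold for $\hat m_B$, with $\kappa_n=\log n$ in (3.1).*

For the BIC, (3.1) reads $ka_k=o(\log^2k)$. For $\kappa_n=n^\beta$ with $0<\beta<1/2$, it reads $a_k=o(k^{-(1-2\beta)/(1+2\beta)})$.

Slightly beyond the threshold, the failure occurs along the whole sequence.

**Proposition 3.** *Let $\beta>2\nu>2$. Define*

$$\rho(v)=\log^{-\nu}(1/v),\qquad T(v)=\big\lceil v^{-1}\log^\beta(1/v)\big\rceil\qquad\text{for }v\le1/e,$$

*and $\rho=T=1$ elsewhere. The $(\rho,T)$-noise belongs to LSN and has $\alpha_k=O(k^{-1}\log^\beta k)$. For every bounded design and every $\theta^*$, both the BIC and $\hat m_B$ select the full model $\bar m$ with probability tending to one.*

If nothing is known about the mixing rate, the smallest safe penalty has order $\sqrt n$. Penalties of larger order are used in [12] for general losses and independent data.

**Proposition 4.** *Let $\kappa_n=o(n)$. If $\liminf\kappa_n/\sqrt n>0$, then $\hat m_\kappa$ is consistent for every noise in EN. Otherwise, for every bounded design and every $\delta>0$, some strongly mixing noise in LSN gives $\limsup_nP(\hat m_\kappa=\bar m)\ge1-\delta$.*

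**Remark 2.** Least squares behaves differently. Suppose that the noise is stationary and ergodic with finite positive variance, and let $W=\sum_i(\varepsilon_i-\bar\varepsilon_n)X_i$, where $\bar\varepsilon_n$ is the sample mean. Given the noise, $W$ is centered with second moment at most $\operatorname{tr}(\Gamma)\sum_i\varepsilon_i^2$. Adding irrelevant covariates to $m^*$ therefore reduces the residual sum of squares by at most $W'(\sum_iX_iX_i')^{-1}W=O_P(1)$, while omitting a relevant one costs an amount of order $n$. So the least squares BIC is consistent, in particular for the noise of Proposition 3.

## 4 Proofs

Centering the covariates is a change of parameter with determinant one that preserves each $\Theta_m$, each $\hat L_m$ and $R_n$. We may thus assume that $EX_1=e_0=(1,0,\dots,0)'$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use the following classical results.

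- **Covariance inequality** [7, Theorem A.5]. Two variables bounded by one, measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, have covariance at most $4\alpha$ in absolute value.
- **Burkholder's inequality** [7, Theorem 2.11]. A martingale $M$ started at zero, with increments $D_l$ and final predictable variation $\langle M\rangle$, satisfies $E\max|M|^4\le C(E\langle M\rangle^2+\sum_lED_l^4)$.
- **Convexity lemma** [14]. If random convex functions on $\mathbb R^d$ converge pointwise in probability to a finite deterministic function, then they converge in probability uniformly on compact sets.

### 4.1 Proof of Lemma 1 and of (2.2)

Let $\mathcal F_t=\sigma(\varepsilon_i,i\le t)$, and let $\|\cdot\|$ be the Euclidean norm of vectors indexed by $j$. If $\xi=(\xi_j)$ is a function of $(\varepsilon_i)_{i\ge t+k}$ and $\sum_j|\xi_j|\le1$, then

$$E\big\|E[\xi\mid\mathcal F_t]-E\xi\big\|\le C\alpha_k.\tag{4.1}$$

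Indeed, for any signs $\sigma_j$, the variable $\zeta=\sum_j\sigma_j\xi_j$ is bounded by one, so $E|E[\zeta\mid\mathcal F_t]-E\zeta|\le4\alpha_k$. Averaging over the signs and applying Khintchine's inequality gives (4.1). This use of random signs is borrowed from [15, Chapter 1].

In particular, if the events $A_j\in\mathcal F_t$ are disjoint and the events $B_j\in\sigma(\varepsilon_i,i\ge t+k)$ are disjoint, then

$$\sum_j|P(A_j\cap B_j)-P(A_j)P(B_j)|\le E\max_j|P(B_j\mid\mathcal F_t)-P(B_j)|\le C\alpha_k.\tag{4.2}$$

From now on, constants may depend on $\eta$. Put $x=\eta nh/4$. If $x<1$, then $\bar\alpha(nh)\ge c$ and there is nothing to prove. Otherwise put

$$b=\lfloor x\rfloor,\qquad D=\big(h+\sqrt{\bar\alpha(b)}\big)^2/h.$$

Since $\bar\alpha$ is nonincreasing and $\lceil y\rceil^2\bar\alpha(y)$ is nondecreasing, multiplying the argument of $\bar\alpha$ by a constant changes its value by a bounded factor. It is therefore enough to bound the probability by $CD$. For $1\le l\le n/b$, let $W_{l,j}=\#\{(l-1)b<i\le lb:\varepsilon_i\in I_j\}$. There are at most $C/h$ such blocks.

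*Moments of a block.* The numbers $c_{k,j}=|P(\varepsilon_0\in I_j,\varepsilon_k\in I_j)-F(I_j)^2|$ are at most $h$, and $\sum_jc_{k,j}\le C\alpha_k$ by (4.2). Hence $\|(c_{k,j})_j\|\le C\sqrt{h\alpha_k}$. Since $EW_{l,j}^2\le b^2F(I_j)^2+2b\sum_{k<b}c_{k,j}$, we get

$$\|(EW_{l,j}^2)_j\|\le Cb^2\sqrt h\,\big(h+\sqrt{\bar\alpha(b)}\big).$$

Next take three times $i_1\le i_2\le i_3$, and let $k\le k'$ be their two gaps, in either order. Applying (4.2) to the larger gap and then to the smaller one gives

$$\sum_jP(\varepsilon_{i_1},\varepsilon_{i_2},\varepsilon_{i_3}\in I_j)\le h(h+C\alpha_k)+C\alpha_{k'}\le C(h+\sqrt{\alpha_k})(h+\sqrt{\alpha_{k'}}).$$

Thus $\sum_jEW_{l,j}^3\le Cb^3hD$. Using $W_{l,j}\le b\le x$ and summing over the blocks, we obtain

$$\sum_l\|(EW_{l,j}^2)_j\|\le Cx^2\sqrt D,\qquad\sum_{l,j}EW_{l,j}^4\le Cx^4D.\tag{4.3}$$

*Martingale approximation.* Let $E_l$ denote conditional expectation given $\mathcal F_{(l-2)b}$. For $s=1,2$ put

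$$\Sigma_s=\sum_l\big\|(E_lW_{l,j}^s-EW_{l,j}^s)_j\big\|.$$

Since $\sum_jW_{l,j}^s\le b^s$ and $\alpha_b\le\bar\alpha(b)$, (4.1) yields $E\Sigma_s\le Cx^sD$.

Let $\iota_l$ be the indicator that the first $l$ terms of $\Sigma_2$ have sum at most $x^2$. It is $\mathcal F_{(l-2)b}$-measurable. Summing $\iota_l(W_{l,j}-E_lW_{l,j})$ over the indices $l$ of one parity therefore gives a martingale $M_j$. By (4.3),

$$\|(\langle M_j\rangle)_j\|\le Cx^2\sqrt D+\min(\Sigma_2,x^2).$$

Burkholder's inequality now gives

$$\sum_jE\max|M_j|^4\le C\big(x^4D+x^2E\Sigma_2\big)\le Cx^4D.$$

Outside an event of probability at most $CD$, we thus have $\Sigma_1\le x$, all $\iota_l=1$, and $\max|M_j|\le x$ for all $j$ and both parities. An incomplete last block contributes at most $b\le x$. So $|N_t(I_j)-tF(I_j)|\le4x=\eta nh$ for all $t\le n$ and all $j$. This proves the lemma.

To obtain (2.2), cover $[-2r,2r]$ by consecutive cells of length $h'=h/(4f(0)+2)$ contained in $[-3r,3r]$. Each has probability at most $2f(0)h'$. Apply the lemma to $2n$ observations. Outside an event of the probability stated in (2.2), every cell count is within $\eta th'$ of its mean for all $t\in[n,2n]$. The cells contained in an interval $I$ then contribute at most $\eta t|I|$ to $|N_t(I)-tF(I)|$. At most two other cells meet $I$, and each contributes at most $th'(2f(0)+\eta)\le th/2$. ∎

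### 4.2 Proof of Lemma 2

Put $z_i=\varepsilon_i-\mu_n$. As $\mu_n$ is a median, there are numbers $\sigma_i\in[-1,1]$ with $\sum_i\sigma_i=0$ and $\sigma_i=\operatorname{sign}(z_i)$ whenever $z_i\ne0$. Define

$$\psi_i(y)=|z_i-y/\sqrt n|-|z_i|+\sigma_iy/\sqrt n,\qquad g=\sum_{i=1}^n\psi_i.$$

Each $\psi_i$ is convex, nonnegative, $2/\sqrt n$-Lipschitz and zero at the origin. With $S=n^{-1/2}\sum_i\sigma_iX_i$ and $Q(u)=\sum_i\psi_i(X_i'u)$, we have

$$G(u):=L_n(\theta^*+\mu_ne_0+u/\sqrt n)-\sum_i|z_i|=-S'u+Q(u),$$

$$e^{R_n}=(\lambda f(0)/\pi)^{d/2}\det(\Gamma)^{1/2}\int e^{-\lambda(G(u)-\min G)}\,du.\tag{4.4}$$

Because $\sum_i\sigma_i=0$, we have $ES=0$ and $E|S|^2\le\operatorname{tr}\Gamma$. Also $EQ(u)=Eg(X_1'u)$.

The measure $g''$ puts mass $2/\sqrt n$ at each point $\sqrt n\,z_i$. For large $n$ and every interval $J\subset[-r\sqrt n,r\sqrt n]$, the hypothesis therefore gives

$$\Big|g''(J)-2\int_Jf(\mu_n+y/\sqrt n)\,dy\Big|\le2\eta_n|J|+2H_n.\tag{4.5}$$

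*Part 1.* Write $H=H_n$. Since $0$ minimizes $g$, we have $g''((0,y))\le g'(y)\le g''([0,y])$ for $y>0$, and similarly for $y<0$. Hence

$$\tfrac14f(0)y^2-2H|y|\le g(y)\le C(y^2+H|y|)\qquad\text{for }|y|\le r\sqrt n.\tag{4.6}$$

The upper bound extends to all $y$, because $g(y)\le2\sqrt n|y|$.

The convex functions $v\mapsto EQ(Hv)/H^2$ are thus uniformly bounded on compact sets. It suffices to prove the claims along a further subsequence of any given subsequence, so we may assume that these functions converge to a function $\Phi$. By (4.6), $g\ge0$ and $H=o(\sqrt n)$, we have $\Phi(v)\ge c|v|^2-C|v|$.

Fix $v$, and split $Q(Hv)$ according to whether $|X_i|\le B$. The terms of the first part are at most $2BH|v|/\sqrt n$, so its variance is $O(H^3/\sqrt n)=o(H^4)$. The second part is nonnegative, with mean at most $C_vH^2E[|X_1|^2;|X_1|>B]$. Letting $n$ and then $B$ tend to infinity, and applying the convexity lemma, we find that

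$$Q(Hv)/H^2\to\Phi(v)\quad\text{in probability, uniformly on compact sets.}\tag{4.7}$$

Consequently, for each $\delta>0$ there are $M,C\ge1$ such that, with probability at least $1-\delta$ for large $n$,

$$|S|\le C,\qquad G\ge H^2\text{ on }\{|u|=MH\},\qquad|G|\le CH^2\text{ on }\{|u|\le3MH\}.$$

On this event, convexity and $G(0)=0$ have three consequences:

- every minimizer $\hat u$ of $G$ satisfies $|\hat u|\le MH$;
- $G(u)\ge|u|/M$ for $|u|\ge MH$;
- $G$ is $CH$-Lipschitz on $\{|u|\le2MH\}$.

The first gives $0\le-\min G\le S'\hat u\le CMH$, since $Q\ge0$. The second bounds the integral in (4.4) above by a constant times $H^d$. The third bounds it below by a constant times $H^{-d}$, on integrating over $|u-\hat u|\le1/H$. This proves Part 1.

*Part 2.* Put $\Phi_0(v)=f(0)v'\Gamma v$. If convex functions $\phi_n$ converge locally uniformly to $\Phi_0$, then $\phi_n(v)\ge c|v|-1$ for large $n$. Hence $\min\phi_n\to0$ and, by dominated convergence,

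$$\int e^{-\lambda(\phi_n-\min\phi_n)}\to(\pi/(\lambda f(0)))^{d/2}\det(\Gamma)^{-1/2}.\tag{4.8}$$

The argument of Part 1 applies with $H=1$, and (4.5) now gives $g(y)\to f(0)y^2$ for each $y$. By dominated convergence, (4.7) holds with $\Phi=\Phi_0$. Let $u_n=\Gamma^{-1}S/(2f(0))$, which is $O_P(1)$. Then $G(u_n+\cdot)-G(u_n)\to\Phi_0$ locally uniformly in probability. We conclude by (4.4) and (4.8), applied along almost surely convergent subsequences.

*Part 3.* Let $\tau=1/2-1/s$ and $\tilde X_i=X_i\mathbf 1\{|X_i|\le n^{1/s}\}$. Almost surely, for large $n$, we have $\tilde X_i=X_i$ for all $i\le n$. Define $\tilde S$ and $\tilde Q$ from the $\tilde X_i$. We still have $E\tilde S=0$, and Bernstein's inequality gives $P(|\tilde S|>\log n)\le Ce^{-c\log^2n}$.

For $|u|\le\log^2n$, the terms of $\tilde Q(u)$ lie in $[0,2n^{-\tau}\log^2n]$ and their total mean is $O(\log^4n)$. Bernstein's inequality gives, for each $\delta>0$,

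$$P(|\tilde Q(u)-E\tilde Q(u)|>\delta)\le2\exp(-c_\delta n^\tau/\log^6n).$$

The function $\tilde Q$ is $2n$-Lipschitz. A net of mesh $n^{-2}$ and the Borel–Cantelli lemma show that, almost surely,

$$|S|\le\log n\text{ eventually},\qquad\sup_{|u|\le\log^2n}|Q(u)-Eg(\tilde X_1'u)|\to0.\tag{4.9}$$

The arguments of $g$ in (4.9) are bounded by $n^{1/s}\log^2n=o(\sqrt n)$. In this range (4.5) becomes $|g''(J)-2f(0)|J||\le\zeta_n(|J|+1)$ with $\zeta_n\to0$. Integrating, we obtain in the same range

$$|g(y)-f(0)y^2|\le\zeta_n(y^2+|y|),$$

$$|g(y+t)+g(y-t)-2g(y)-2f(0)t^2|\le\zeta_n(t^2+|t|).$$

Note that $E[\tilde X_1\tilde X_1']\to\Gamma$. The first bound and (4.9) show that eventually $G>0$ on $\{|u|=\frac12\log^2n\}$, so a minimizer $\hat u$ lies inside this sphere. Put $\phi_n(v)=G(\hat u+v)-G(\hat u)\ge0$. The second bound and (4.9) give, almost surely,

$$\phi_n(w+v)+\phi_n(w-v)-2\phi_n(w)\to2\Phi_0(v)\qquad\text{for all }v,w.$$

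Taking $w=0$ shows that $(\phi_n)$ is pointwise bounded. By convexity it is relatively compact for locally uniform convergence. For any limit point $\phi$, the continuous function $\phi-\Phi_0$ has vanishing second differences, so it is affine. Since $\phi\ge0=\phi(0)$, it is zero. Thus $\phi_n\to\Phi_0$, and (4.8) ends the proof. ∎

### 4.3 Proof of Lemma 3

Delete the marks born at times $t\le0$. The resulting version of $(\varepsilon_i)_{i\ge k}$ is independent of $\mathcal F_0$, and it equals the original unless a deleted mark covers $k$. Hence $\alpha_k$ is at most the expected number of such marks. This number is $\int(1-\rho)(T-k)_+T^{-1}\,dv$, which proves (2.3).

Now let $|X_1|\le B$ and $S=n^{-1/2}\sum_is_iX_i$. The identity $|sV-y|-V=-sy+2(sy-V)_+$ gives

$$\frac{L_n(\theta^*+h_nu)-L_n(\theta^*)}{H_n}=-S'u+\frac2{\sqrt n}\sum_{i=1}^n(s_iX_i'u-V_i/h_n)_+.\tag{4.10}$$

Let $\mathcal E_n$ be the event that no long mark $v\le Kh_n$ covers a point of $\{1,\dots,n\}$. The expected number of such marks is at most $\omega_n$, so $P(\mathcal E_n)\ge1-\omega_n$. Let $\tilde V_i$ be the smallest short mark born at $i$, or $+\infty$ if there is none. On $\mathcal E_n$, for $|u|\le K/B$, the last term of (4.10) equals

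$$\tilde Q(u)=\frac2{\sqrt n}\sum_{i=1}^n(s_iX_i'u-\tilde V_i/h_n)_+.$$

The summands are i.i.d., and uniformly in $0\le y\le K$,

$$\sqrt n\,P(\tilde V_1\le h_ny)=\sqrt n\,(1-e^{-\Lambda(h_ny)})=y+O(\delta_n+n^{-1/2}).$$

Therefore, uniformly in $|u|\le K/B$,

$$E\tilde Q(u)=\tfrac12u'\Gamma u+O(\delta_n+n^{-1/2}),\qquad\operatorname{Var}\tilde Q(u)=O(n^{-1/2}).$$

On this ball, $\tilde Q$ has Lipschitz constant at most $2Bn^{-1/2}\#\{i\le n:\tilde V_i\le Kh_n\}=O_P(1)$. By Chebyshev's inequality, the probability that $|\tilde Q-E\tilde Q|$ exceeds $n^{-\gamma}$ somewhere on a net of mesh $n^{-\gamma}$ is $O(n^{(d+2)\gamma-1/2})=o(1)$. Hence

$$\Delta_n:=\sup_{|u|\le K/B}|\tilde Q(u)-\tfrac12u'\Gamma u|=O_P(\delta_n+n^{-\gamma}).$$

Let $u_m$ minimize $-S'u+\frac12u'\Gamma u$ over $\Theta_m$. The minimum is $-\frac12S_m'\Gamma_m^{-1}S_m$, where the subscript selects the coordinates in $m\cup\{0\}$. By Markov's inequality, $\max_m|u_m|+1\le K/B$ with probability at least $1-C_0/K$.

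Assume that this inequality holds, that $\mathcal E_n$ occurs, and that $4\Delta_n$ is less than the smallest eigenvalue of $\Gamma$. By convexity, the minimum of (4.10) over $\Theta_m$ is attained within distance one of $u_m$. It therefore differs from $-\frac12S_m'\Gamma_m^{-1}S_m$ by at most $\Delta_n$. For $m\supset m^*$ we have $\theta^*\in\Theta_m$, so (2.5) holds with

$$\chi_{n,m}=S'\Gamma^{-1}S-S_m'\Gamma_m^{-1}S_m.$$

The limit law follows because $S$ converges in law to $\mathcal N(0,\Gamma)$.

Finally, if $|u-u_{\bar m}|\le H_n^{-1/2}$, then $L_n(\theta^*+h_nu)-\min L_n\le\frac12\operatorname{tr}\Gamma+2H_n\Delta_n$. The corresponding parameters form a ball of volume $c(H_n/n)^{d/2}$. Integrating over it gives (2.4). ∎

### 4.4 Proof of Proposition 1: sufficiency

By the ergodic theorem, the sample median $\mu_n$ of the noise tends to zero almost surely. Choose $r_n\to0$ with $P(|\mu_n|>r_n)\to0$. Parts 1 and 2 of Lemma 2 hold for every admissible choice of the numbers $\varepsilon_i$. They therefore hold uniformly over the choices that satisfy $|\mu_n|\le r_n$ and $U_n(H_n/\sqrt n,\eta_n)$. As the design is independent of the noise, we may apply them conditionally on the noise and integrate.

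Let $\eta_0=\min(1,f(0)/4)$. For $H\le r\sqrt n$, (2.1) and (2.2) give

$$P\big(U_n(H/\sqrt n,\eta_0)\text{ fails}\big)\le C\Big(\frac H{\sqrt n}+\frac1{H^2}\max_{k<\sqrt nH}(k+1)\alpha_k\Big).\tag{4.11}$$

*Part 1.* By the Cauchy–Schwarz inequality, $x\bar\alpha(x)\le2x^{-1/2}\sum_{k<x}(k+1)^{1/2}\alpha_k$. Summing over $x=H2^{j/2}$, $j\ge0$, gives at most $C_H\sum_k\alpha_k<\infty$. Apply (2.2) with $n=2^j$ and $h=H2^{-j/2}$. By the Borel–Cantelli lemma, almost surely, for all rational $H,\eta\in(0,1]$, the property $U_n(2H/\sqrt n,\eta)$ holds eventually. So almost every trajectory of the noise satisfies the hypotheses of Lemma 2(3), and Fubini's theorem concludes.

*Part 2.* If $k\alpha_k\to0$, then $x\bar\alpha(x)\to0$ as $x\to\infty$. By (2.2), $U_n(H/\sqrt n,\eta)$ holds with probability tending to one for all fixed $H,\eta>0$. The same is then true for some sequences $H_n,\eta_n\to0$, and Lemma 2(2) applies.

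*Part 3.* For constant $H$, the right side of (4.11) is at most $C/H^2+o(1)$. Apply Lemma 2(1), with $H$ arbitrarily large.

*Part 4.* For $H=n^\tau$ with $0<\tau<1/2$, the right side of (4.11) tends to zero. Hence $|R_n|\le d\tau\log n+O_P(1)$ for every such $\tau$. ∎

### 4.5 Proof of Proposition 1: necessity

*A noise with separated scales.* Fix $K\ge2$. Suppose we are given integers $n_j\to\infty$, numbers $H_j\ge1$ and integers $T_j$ such that

$$h_j:=H_j/\sqrt{n_j}\to0,\qquad T_j\ge K^2n_jh_j.\tag{4.12}$$

After passing to a subsequence, $(T_j)$ is increasing and $Kh_{j+1}\le1/n_j$. Put

$$\rho=1/H_j\ \text{ and }\ T=T_j\ \text{ on }(Kh_{j+1},Kh_j],\qquad\rho=T=1\ \text{ on }(Kh_1,\infty).$$

Along $n=n_j$ we have $\delta_n\le\sqrt{n_j}\,Kh_{j+1}\le n^{-1/2}$ and $\omega_n\le1/K+o(1)$. So (2.4) and (2.5) hold with $\Delta_n=O_P(n^{-\gamma})$ and with probability at least $1-(C_0+1)/K-o(1)$.

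By (2.3), $\alpha_k\le Kh_j$ for $T_{j-1}\le k<T_j$. The noise is therefore strongly mixing and belongs to LSN. Since $a$ is nonincreasing, the noise belongs to MN$(a)$ as soon as $h_j=O(a_{T_j})$.

Both (4.12) and this last condition hold if

$$T_j\to\infty,\qquad1\le H_j^2=O(T_ja_{T_j}),\qquad n_j=\big\lfloor T_j^2/(K^4H_j^2)\big\rfloor,\tag{4.13}$$

because then $h_j\sim K^2H_j^2/T_j$. In this case $T_j\le n_j\le T_j^2$ for large $j$.

*Parts 2, 3 and 4.* Take $K=2(C_0+1)$. If $ka_k\not\to0$, choose $T_j\to\infty$ with $T_ja_{T_j}\ge c$, and let $H_j$ be a large constant. By (2.4), $R_{n_j}\ge1$ with probability at least $1/2-o(1)$.

If $(ka_k)$ is unbounded, choose $T_j$ with $T_ja_{T_j}\to\infty$, and put $H_j=\min\{(T_ja_{T_j})^{1/2},T_j^{\gamma/2}\}$. Then $H_j\Delta_{n_j}\to0$ in probability. So $R_{n_j}\ge\frac d2\log H_j-C$ with probability at least $1/2-o(1)$, and $R_n$ is not $O_P(1)$.

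If the condition of Part 4 fails, we can also ensure that $T_ja_{T_j}\ge T_j^{1-\beta}$ for some $\beta<1$. Then $\log H_j\ge c\log n_j$, and $R_n$ is not $o_P(\log n)$.

*Part 1.* Assume that $\sum_ka_k=\infty$. Take $\rho=0$ and $T(v)=\min\{k\ge1:a_k\le v\}$. Then $T$ is nonincreasing and $\operatorname{Leb}\{T>k\}=a_k$, so $\alpha_k\le a_k$. Let $M_n$ be the number of indices at which $\min_{1\le i\le n}V_i$ is attained. We first show that

$$\sup_nM_n/\sqrt n=\infty\quad\text{almost surely.}\tag{4.14}$$

Fix an integer $q\ge2$. The marks $v$ born at some time $t\ge1$ with $T(v)\ge q\sqrt t$ have expected number

$$\int\frac{\lfloor T^2/q^2\rfloor}T\,dv\ge\frac1{2q^2}\int_{\{T\ge q\}}T\,dv\ge\frac1{2q^2}\sum_{k\ge q}a_k=\infty.$$

The first time $\tau$ at which such a mark is born is thus almost surely finite. Let $v$ be the smallest mark born at $\tau$, and put $\ell=\lceil q\sqrt\tau\rceil$ and $n=\tau+\ell-1$. The mark $v$ covers $\tau,\dots,n$.

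Any smaller mark has $T\ge\ell\ge q$, and it cannot be born in $[1,\tau]$. The expected number of marks with $T\ge q$ that are born before time $1$ and cover it is at most $a_{q-1}$. Given the stopping time $\tau$, the expected number of marks with $T\ge\ell$ born in $(\tau,n]$ is also at most $a_{q-1}$. With probability at least $1-2a_{q-1}$, we therefore have $M_n\ge\ell$, and so $M_n^2/n\ge\ell^2/(\tau+\ell)\ge q/2$. Letting $q\to\infty$ proves (4.14).

Now condition on $(V_i)$, and let $n$ run through a subsequence on which $M_n/\sqrt n\to\infty$. Put

$$v_n=\min_{1\le i\le n}V_i,\qquad J=\{1\le i\le n:V_i=v_n,\ s_i=1\},\qquad\tilde\theta=\theta^*+v_ne_0.$$

At $\tilde\theta$, the residuals vanish for $i\in J$ and have sign $s_i$ otherwise. With $S$ as in Section 4.3, convexity gives

$$L_n(\tilde\theta+u)-L_n(\tilde\theta)\ge-\sqrt n\,S'u+\sum_{i\in J}\big(X_i'u+|X_i'u|\big).$$

Fix $A>0$. Since $|J|/\sqrt n\to\infty$ in probability, we may multiply the last sum, which is nonnegative, by $A\sqrt n/|J|\le1$. The set $J$ is independent of the design, so the law of large numbers gives, uniformly in $u$,

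$$L_n(\tilde\theta+u)-L_n(\tilde\theta)\ge\sqrt n\,\big[(Ae_0-S)'u+A\,E|X_1'u|-o_P(1)|u|\big].$$

We have $E|X_1'u|\ge c|u|$, and $P(|S-Ae_0|\le1)$ has a positive limit by the central limit theorem. With conditional probability bounded away from zero, the right side is thus at least $\sqrt n(cA-2)|u|$ for all $u$. For large $A$, the point $\tilde\theta$ is then the minimizer of $L_n$, and

$$R_n\le C-d\log(cA-2)\le-1.$$

By Fatou's lemma, $R_n\le-1$ infinitely often with positive probability. ∎

### 4.6 Proofs of Propositions 2, 3 and 4

*Reduction to the models containing $m^*$.* The sequence $(X_i,\varepsilon_i)$ is ergodic. So, almost surely, $L_n(\theta)/n\to E|Y_1-X_1'\theta|$, locally uniformly by convexity. The limit is coercive and has the unique minimizer $\theta^*$. Hence $\hat L_m/n$ tends to $E|\varepsilon_0|$ if $m\supset m^*$, and to a larger limit otherwise. Since $\kappa_n=o(n)$, we have $\hat m_\kappa\supset m^*$ with probability tending to one. For $m,m'\supset m^*$, the difference between the two criteria is

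$$(2\lambda_0+o_P(1))(\hat L_m-\hat L_{m'})+(|m|-|m'|+o_P(1))\,\kappa_n,\tag{4.15}$$

with $\lambda_0=1/E|\varepsilon_0|$.

The same facts hold for $\hat m_B$, with $\lambda_0=\lambda$ and $\kappa_n=\log n$, whenever $\alpha_k=O(k^{-\beta})$ for all $\beta<1$. Indeed, for $m\supset m^*$, Proposition 1(4) gives

$$-2\log\int_{\Theta_m}e^{-\lambda L_n}=2\lambda\hat L_m+(|m|+1)\log n+o_P(\log n).$$

For the other models the integral is eventually at most $Ce^{-\lambda\hat L_m}$, because $L_n(\theta)\ge n(c|\theta|-C)$ and $\hat L_m\le Cn$.

Finally, $\min L_n\le\hat L_m\le\sum_i|\varepsilon_i-\mu_n|$ for all $m\supset m^*$. By Lemma 2(1) and (4.15), consistency follows if we can find $H_n$ such that

$$1\le H_n=o\big(\min(\kappa_n,\sqrt n)\big)\quad\text{and}\quad P\big(U_n(H_n/\sqrt n,\eta_0)\big)\to1.\tag{4.16}$$

*Proposition 2, Part 1.* Let $q_n=\lceil\sqrt n\,\kappa_n\rceil$. Condition (3.1) says that $q_na_{q_n}=o(\kappa_n^2)$. For large $n$ we have $q_n\le q_{n+1}\le2q_n$, and $\kappa_n$ increases to infinity. It follows that

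$$A_n:=\max_{k<q_n}(k+1)\alpha_k=o(\kappa_n^2).$$

By (4.11), the choice $H_n=A_n^{1/4}\kappa_n^{1/2}$ satisfies (4.16).

*Proposition 2, Part 2.* Choose $l_j\to\infty$ with $q_{l_j}a_{q_{l_j}}\ge c\kappa_{l_j}^2$. Apply (4.13) with $T_j=q_{l_j}$ and $H_j=A\kappa_{l_j}$, where $A\ge1$. For large $j$ we have $n_j\le l_j$, so $H_j\ge A\kappa_{n_j}$. Along $n=n_j$, (2.5) shows that, with probability at least $1-(C_0+1)/K-o(1)$,

$$2(\hat L_m-\hat L_{\bar m})\ge A\kappa_n(\chi_{n,m}-4\Delta_n)\qquad\text{for all }m\supset m^*.$$

For $m\ne\bar m$, the limit law of $\chi_{n,m}$ has no atom at zero. If $K$ and $A$ are large enough, (4.15) shows that $\bar m$ is selected with probability at least $1-\delta-o(1)$.

For $\hat m_B$, first replace $a_k$ by $\min\{a_k,\log^2(k+8)/(k+8)\}$. This rate still violates (3.1), and it makes (4.15) available. ∎

*Proposition 3.* The mixing rate follows from (2.3). Put $H_n=(\frac12\log n)^\nu$ and fix $K$. Since $\Lambda(v)\sim v\log^{-\nu}(1/v)$ as $v\to0$, we have $\sqrt n\,\Lambda(h_ny)\to y$ for each $y$. The convergence is uniform on $[0,K]$ by monotonicity, so $\delta_n\to0$. As $T$ is nonincreasing,

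$$\omega_n\le Kh_n\big(1+n/T(Kh_n)\big)=O\big((\log n)^{2\nu-\beta}\big)\to0.$$

Since $K$ is arbitrary, (2.5) shows that $2(\hat L_m-\hat L_{\bar m})/H_n$ converges in law to $\chi^2(p-|m|)$ for every $m\supset m^*$. Because $H_n/\log n\to\infty$, the conclusion follows from (4.15). ∎

*Proposition 4.* By the Glivenko–Cantelli theorem for ergodic sequences, $U_n(h_n,\eta_0)$ holds with probability tending to one for some $h_n\to0$ with $h_n\ge n^{-1/2}$. If $\liminf\kappa_n/\sqrt n>0$, then $H_n=\sqrt n\,h_n$ satisfies (4.16).

Otherwise, choose $n_j\to\infty$ with $\kappa_{n_j}/\sqrt{n_j}\to0$. Then (4.12) holds with $H_j=A\max(1,\kappa_{n_j})$ and $T_j=\lceil K^2n_jh_j\rceil$, and we conclude as in Part 2 of Proposition 2. ∎
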